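# Estimating Weak Priced Factors without a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weak factor model of Pelger and Lettau, risk-premium PCA (RP-PCA) finds a factor only if its signal exceeds a critical value. This paper constructs an estimator with no critical value for priced factors, meaning factors with nonzero means and distinct variances. The setting has proportional dimensions, uniformly distributed orthonormal loadings and root-$T$ convergent factor moments. Residuals are generated from i.i.d. shocks with four moments and have an unknown, well-conditioned cross-sectional covariance matrix. The estimator counts the priced factors consistently, estimates their variances and risk premia at rate $\sqrt T$, and has explicit, strictly positive limiting generalized correlations with them. For Gaussian residuals these limits are optimal among rotation-equivariant estimators with $o(T)$ factors, and among all estimators with $o(T)$ factors in the worst case over rotations. In the Gaussian case, RP-PCA with a fixed weight and a fixed number of components recovers at most $q+1$ priced directions, where $q$ is the number of priced factors above the PCA threshold.

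## 1. Introduction

### Motivation

A factor with a small variance can carry a large risk premium and still be invisible to PCA. Pelger and Lettau (2017) and Lettau and Pelger (2020) address this by adding a multiple of the outer product of mean returns to the covariance matrix. Their Theorem 1 describes the limiting correlation between the resulting factors and the true ones. The phase transition remains, but the mean can lift a factor across it.

This leaves two questions. How many weak factors can a single vector of mean returns reveal? How large a correlation can any method reach when the residual covariance is unknown?

### Contribution

- **No critical value.** Under Assumption 1, a data-driven estimator has positive limiting correlation with every linear combination of the priced factors. It also estimates their number, variances and means consistently (Theorem 1).
- **Optimality.** Under the Gaussian and invariance conditions of Assumption 2, no estimator with $o(T)$ factors does better (Theorem 2).
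- **A strict gain over RP-PCA.** For Gaussian residuals and any fixed weight, RP-PCA misses a priced direction entirely once two priced factors lie below the PCA threshold (Theorem 3).

Factors with mean zero may be present. They are treated as a nuisance and are not estimated.

### Literature

- **Weak factors.** Onatski (2012) and Benaych-Georges and Nadakuditi (2012) derive the phase transition of PCA. Giglio, Xiu and Zhang (2021) strengthen weak factors by selecting assets with the help of an observed target. No such target is used here.
- **Optimal estimation with a known noise covariance.** Miolane (2017) finds the Bayes risk for white Gaussian noise and known priors, and Montanari and Venkataramanan (2021) analyze message-passing algorithms for that model. It is familiar there that a nonzero prior mean removes the uninformative fixed point (Lesieur, Krzakala and Zdeborová, 2017). The optimal value for white noise is therefore not claimed as new. Zhang and Mondelli (2024) treat one mean-zero factor with known noise covariances.
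- **Rotationally invariant noise.** This is the closest work. For one factor, Chen, Liu and Ma (2026) compute the spectral measures of the signal and use spectral filters inside an algorithm that takes the noise spectrum and signal strength as inputs. They conjecture its optimality, and Chen et al. (2026) support the conjecture with a replica calculation. The present paper treats several factors with unknown parameters and proves a matching bound for Gaussian residuals with unknown eigenvectors. It does not cover their general priors or noise ensembles.
- **Borrowed tools.** Spectral measures are used as in Noiry (2019) and Chen, Liu and Ma (2026). The portfolios below span a Krylov space, as in partial least squares (Helland, 1988). Recovering atoms from moments is Prony's method (see Lindsay, 1989). Kong and Valiant (2018) estimate related moments in regression.

### Agenda

Section 2 defines the estimator, Section 3 states the results and Section 4 concludes. Proofs are in the Appendix.

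## 2. The Model

### Factor model

The excess returns of $N$ assets in $T$ periods form the $T\times N$ matrix
$$X=F\Lambda^\top+e,$$
with a fixed number $K$ of factors. Let $\iota=\mathbf 1/\sqrt T$. For a matrix $A$ with $T$ rows, write
$$\bar A=A^\top\mathbf 1/T,\qquad \tilde A=T^{-1/2}(I-\iota\iota^\top)A .$$
Then $S=\tilde X^\top\tilde X$ is the sample covariance matrix. RP-PCA takes as portfolio weights the leading eigenvectors of
$$S_\gamma=S+(1+\gamma)\bar X\bar X^\top,\qquad\gamma\ge-1 .$$

### Estimator: Risk-premium filter

Define
$$\hat G(z)=\tfrac1N\operatorname{tr}(z-S)^{-1},\qquad \hat{\underline G}(z)=\tfrac1T\operatorname{tr}(z-\tilde X\tilde X^\top)^{-1},\qquad \hat m(z)=\bar X^\top(z-S)^{-1}\bar X,$$
and put $\hat D=z\hat G\hat{\underline G}$ and $\hat h=1-1/(z\hat{\underline G})$. All expansions below are at $z=\infty$, where $\hat D=z^{-1}+O(z^{-2})$.

1. Compute $\hat a_0,\hat a_1,\dots$ recursively from $(\hat m-\hat h)/\hat G=\sum_{j\ge0}\hat a_j\hat D^j$.
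2. Let $\hat J$ be the smallest $n\ge0$ with $\det(\hat a_{i+j})_{0\le i,j\le n}\le T^{-1/4}$. Solve
$$\sum_{k\le\hat J}\hat\mu_k^2\hat s_k^{\,j}=\hat a_j,\qquad 0\le j<2\hat J,$$
for $\hat s_1>\dots>\hat s_{\hat J}>0$ and $\hat\mu_k>0$. If this step fails, report no factors.
3. Let $d=\lceil\log\log T\rceil$ and $\tau=1/\log T$. For $0\le j<d$, let $\hat B_{jk}$ be the coefficient of $z^{-j-1}$ in $\hat\mu_k\hat s_k\hat D/(1-\hat s_k\hat D)$. With $\mathcal K=(\bar X,S\bar X,\dots,S^{d-1}\bar X)$, set
$$\hat F=X\hat W,\qquad \hat W=\mathcal K(\mathcal K^\top S\mathcal K+\tau I)^{-1}\hat B .$$

### Interpretation

Call the portfolio $g(S)\bar X$ a *filtered mean*. An eigenvector of $S_\gamma$ whose eigenvalue $\theta$ lies outside the spectrum of $S$ is proportional to $(\theta-S)^{-1}\bar X$. RP-PCA thus uses particular filters, all tied to one number $\gamma$.

Step 3 chooses a separate filter for each factor. It is a ridge regression of the unobserved factor on the returns of the portfolios $S^j\bar X$. The regression is feasible because $\hat B$ estimates the required covariances.

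## 3. Weak Factor Model

**Assumption 1: Weak factors.**

1. $e=\epsilon\Sigma^{1/2}$. The entries of $\epsilon$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. The eigenvalues of $\Sigma$ are nonrandom and lie in a fixed interval $[1/C_0,C_0]$. Their empirical distribution converges to a law $H$.
2. $\bar F=\mu+O_p(T^{-1/2})$ and $\tilde F^\top\tilde F=\operatorname{diag}(s_1,\dots,s_K)+O_p(T^{-1/2})$, for fixed $\mu$ and fixed $s_k>0$.
3. $\Lambda$ is uniformly distributed subject to $\Lambda^\top\Lambda=I_K$. The matrices $F,\Lambda,\epsilon,\Sigma$ are independent.
4. $N/T\to c\in(0,\infty)$.

Relative to Pelger and Lettau, this drops normality. It adds the rate in part 2 and the uniform eigenvalue bounds in part 1.

After rotating factors of equal variance, relabeling and changing signs, we have
$$s_1>\dots>s_J,\qquad\mu_1,\dots,\mu_J>0,\qquad\mu_k=0\quad(k>J).$$
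The first $J$ factors are called *priced*. A group of factors with the same variance contributes at most one priced factor.

Let $f_k$ be column $k$ of $\tilde F$, and let $f=(f_1,\dots,f_J)$. For any estimator $\check F$, let $\Pi$ project onto the span of its demeaned columns, and define
$$\mathcal P(\check F)=f^\top\Pi f .$$
This is the part of the covariance of the priced factors that $\check F$ explains. The eigenvalues of $(f^\top f)^{-1}\mathcal P(\check F)$ are the squared generalized correlations.

**Lemma 1: Signal in the mean.** *Under Assumption 1, for a sufficiently large fixed $R$ and uniformly on $|z|=R$,*
$$\hat m=\hat h+\hat G\sum_{k\le J}\frac{\mu_k^2}{1-s_k\hat D}+O_p(T^{-1/2}),\tag{1}$$
$$f_k^\top\tilde X(z-S)^{-1}\bar X=\frac{\mu_ks_k\hat D}{1-s_k\hat D}+O_p(T^{-1/2}),\qquad k\le K.\tag{2}$$

The residual covariance enters these formulas only through observable functions.

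**Definition: Optimal filters.** Let $\varrho$ and $\underline\varrho=c\varrho+(1-c)\delta_0$ be the limiting eigenvalue distributions of $e^\top e/T$ and $ee^\top/T$. Let $b$ be the upper end of their support, and let $G,\underline G$ be their Cauchy transforms, so that $G(z)=\int(z-x)^{-1}d\varrho(x)$. Put
$$D=zG\underline G,\qquad h=1-\frac1{z\underline G},\qquad m=h+G\sum_{k\le J}\frac{\mu_k^2}{1-s_kD},\qquad\kappa_k=\frac{\mu_ks_kD}{1-s_kD}.$$
The PCA threshold is $\sigma^2_{\rm crit}=1/D(b+)$.

The function $m$ is the Cauchy transform of a finite measure $\nu$. Let $\mathcal F=L^2(x\,d\nu)$, with inner product $\langle g,g'\rangle=\int xgg'\,d\nu$. The *optimal filter* $g_k$ is the unique element of $\mathcal F$ with
$$\int\frac{xg_k(x)}{z-x}\,d\nu(x)=\kappa_k(z).\tag{3}$$
Appendix A.2 shows that $\nu$ and $g_k$ exist. Set
$$P^*=(\langle g_k,g_l\rangle)_{k,l\le J}.$$

**Theorem 1: Risk-premium filter.** *Let Assumption 1 hold and write $\hat f=\tilde X\hat W$.*

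1. *$\Pr(\hat J=J)\to1$. For $k\le J$, both $\hat s_k-s_k$ and $\hat\mu_k-\mu_k$ are $O_p(T^{-1/2})$.*
2. *$\hat f^\top\hat f\xrightarrow{p}P^*$ and $\hat f^\top f\xrightarrow{p}P^*$. For $k>J$, $\hat f^\top f_k\xrightarrow{p}0$.*
3. *$P^*$ is positive definite.*

*Consequently $\mathcal P(\hat F)\xrightarrow{p}P^*$, all $J$ generalized correlations have positive limits, and*
$$\widehat{\operatorname{Corr}}(F_k,\hat F_k)\xrightarrow{p}\sqrt{P^*_{kk}/s_k},\qquad k\le J.$$

No condition compares $s_k$ or $\mu_k$ with the noise level. In particular, the maximal squared Sharpe ratio of the factors, $\sum_k\mu_k^2/s_k$, is estimable at rate $\sqrt T$ even if every factor is below the PCA threshold.

**Assumption 2: Unknown orientation.** The entries of $\epsilon$ are normal, and one of the following holds. Here $O_1,O_2$ range over orthogonal matrices with $O_1\mathbf 1=\mathbf 1$.

- (a) The estimator is equivariant: $\Pi(O_1XO_2)=O_1\Pi(X)O_1^\top$.
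- (b) The estimator is arbitrary, $O_1F$ has the law of $F$, and $O_2^\top\Sigma O_2$ has the law of $\Sigma$.

PCA, RP-PCA and the risk-premium filter satisfy (a). Case (b) includes i.i.d. normal factors combined with uniformly distributed eigenvectors of $\Sigma$.

**Theorem 2: Optimality.** *Under Assumptions 1 and 2, every estimator $\check F$ with at most $\ell=o(T)$ columns satisfies*
$$\mathcal P(\check F)\preceq P^*+o_p(1)\,I_J .$$
*This holds even if $\check F$ uses $\mu$, the $s_k$ and the eigenvalues of $\Sigma$.*

Case (b) averages over rotations. Hence every estimator obeys the bound along some sequence of rotations of $(F,\Sigma)$, while $\hat F$ attains it along all of them. The theorem does not exclude gains from known structure, such as a diagonal $\Sigma$.

To compare with RP-PCA, consider the self-adjoint operator
$$A_\gamma g=xg+(1+\gamma)\int g\,d\nu$$
on $L^2(\nu)$. Let $\mathcal F_\gamma\subset\mathcal F$ be the span of its eigenfunctions with eigenvalue at least $b$. Let $P_\gamma\preceq P^*$ be the Gram matrix of the projections of $g_1,\dots,g_J$ onto $\mathcal F_\gamma$, taken in $\mathcal F$.

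**Theorem 3: Detection by RP-PCA.** *Let Assumption 1 hold with normal $\epsilon$, and let $q=\#\{k\le J:s_k>\sigma^2_{\rm crit}\}$. For fixed $\gamma\ge-1$ and any fixed number of components, the RP-PCA factors $\hat F_\gamma$ satisfy*
$$\mathcal P(\hat F_\gamma)\preceq P_\gamma+o_p(1)\,I_J,\qquad\operatorname{rank}P_\gamma\le q+1 .$$

*Remark.* The comparison uses Theorem 3 because the formula in Pelger and Lettau (2017) needs a correction when $H$ is not a point mass. At $\gamma=-1$ it places outliers at $1/G=s_k+c\sigma_e^2$, where $\sigma_e^2$ is the average residual variance. The correct equation is $1/D=s_k$ (Benaych-Georges and Nadakuditi, 2012). The two differ, since
$$1/G-1/D=c\sigma_e^2+c\operatorname{Var}(H)/z+O(z^{-2}).$$

**Corollary: White residuals.** *Let $\Sigma=I$ and $J\ge1$, and suppose the numbers $z_k=(1+s_k)(1+c/s_k)$, $k\le J$, are distinct. Let $\theta_1,\dots,\theta_J$ be the roots of*
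$$\sum_{k\le J}w_k(\theta)=1,\qquad w_k(\theta)=\frac{\mu_k^2(1+1/s_k)}{\theta-z_k},$$
*and put $w_{jk}=w_k(\theta_j)$. The optimal filters span the same space as the functions $(\theta_j-x)^{-1}$, and*
$$P^*=\operatorname{diag}(\mu_1,\dots,\mu_J)\,w^{-1}\big(\kappa_k(\theta_j)\big)_{j,k}.$$
*Moreover, $P_\gamma=P^*$ if and only if $J=1$ and $\gamma=1/s_1$.*

**Example: Two-factor model.** Take normal residuals with $\Sigma=I$, and let $c=1$, $s=(1,\tfrac14)$ and $\mu=(\tfrac12,\tfrac12)$. Then $\sigma^2_{\rm crit}=1$ and $q=0$. The second generalized correlation of RP-PCA therefore tends to zero for every fixed $\gamma$. By the Corollary, those of the risk-premium filter tend to approximately $0.49$ and $0.14$.

## 4. Conclusion

Under Assumption 1, the sample mean and covariance matrix together identify the variance and risk premium of every priced factor, however weak. They also yield portfolios correlated with all of these factors. For normal residuals of unknown orientation, the attained correlations are the best possible.

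The results are asymptotic for fixed parameters. The optimal correlations can be small, and the tuning sequences were chosen for the proofs rather than for finite samples.

## Appendix

Three results are used without proof. Each holds under Assumption 1.

- $\|\epsilon\|/\sqrt T\xrightarrow{p}1+\sqrt c$ (Yin, Bai and Krishnaiah, 1988).
- The eigenvalue distribution of $e^\top e/T$ converges weakly in probability to a nonrandom law $\varrho$ (Silverstein, 1995).
- $\underline G$, and hence $G$, extends continuously from the upper half-plane to $\mathbb R\setminus\{0\}$. In particular, $\varrho$ has a density on $(0,\infty)$ (Silverstein and Choi, 1995).

Fix $M$ so that $\|X\|,\|F\|,\|e\|\le(M-1)\sqrt T$ with probability tending to one. Choose $R>M^2+2$ so large that, on this event and for $|z|\ge R$, each of $|z\hat G-1|$, $|z\hat{\underline G}-1|$ and $M^2|\hat D|$ is at most $1/2$. The symbol $\approx$ means equality up to $O_p(T^{-1/2})$, uniformly on $|z|=R$. Limits of random quantities are in probability.

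### A.1 Proof of Lemma 1

Let $Z=e/\sqrt T$ and $\mathcal R=(z-ZZ^\top)^{-1}$.

**Lemma A.1.** *There is a nonrandom function $\underline G_T$, not depending on the law of $\epsilon$, such that $\hat{\underline G}\approx\underline G_T$ and $x^\top\mathcal Ry\approx\underline G_T\,x^\top y$. Here $x,y$ are any vectors independent of $\epsilon$ with norms $O_p(1)$.*

*Proof.* By conditioning and polarization, take $\Sigma$ nonrandom and $x=y$ a nonrandom unit vector. First let $z$ be nonreal and bounded. Write $C$ for a constant times a fixed power of $1/|\operatorname{Im}z|$.

Let $Z_t^\top$ be row $t$ of $Z$, and let a superscript $(t)$ denote deletion of that row or coordinate. Put $\xi_t=Z_t^\top Z^{(t)\top}\mathcal R^{(t)}x^{(t)}$. Schur complements give
$$(\mathcal Rx)_t=\mathcal R_{tt}(x_t+\xi_t),\qquad x^\top\mathcal Rx=x^{(t)\top}\mathcal R^{(t)}x^{(t)}+\mathcal R_{tt}(x_t+\xi_t)^2,$$
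$$1/\mathcal R_{tt}=z-zZ_t^\top(z-Z^{(t)\top}Z^{(t)})^{-1}Z_t .$$
Define $\bar{\mathcal R}_t$ like $\mathcal R_{tt}$, with the last quadratic form replaced by its mean given the other rows. Both are bounded by $1/|\operatorname{Im}z|$. Given the other rows, the moment assumptions imply
$$E|\mathcal R_{tt}-\bar{\mathcal R}_t|^2\le C/T,\qquad E\xi_t=0,\qquad E|\xi_t|^4\le C/T^2 .$$
Thus $|E\mathcal R_{tt}\xi_t|\le C/T$, and the first identity gives
$$|Ex^\top\mathcal Rx-ET^{-1}\operatorname{tr}\mathcal R|\le\textstyle\sum_t|x_t|\,C/T\le CT^{-1/2}.$$
The second identity and the Efron–Stein inequality give
$$\operatorname{Var}(x^\top\mathcal Rx)\le\textstyle\sum_tE\big|\mathcal R_{tt}(x_t+\xi_t)^2-\bar{\mathcal R}_tx_t^2\big|^2\le C/T.$$

Next,
$$\operatorname{tr}\mathcal R-\operatorname{tr}\mathcal R^{(t)}=\mathcal R_{tt}\big(1+Z_t^\top Z^{(t)\top}(\mathcal R^{(t)})^2Z^{(t)}Z_t\big).$$
Replacing $\mathcal R_{tt}$ by $\bar{\mathcal R}_t$ shows that the conditional mean of this difference is independent of the law of row $t$, up to $CT^{-1/2}$. Replacing the rows by normal ones, one at a time, therefore changes $ET^{-1}\operatorname{tr}\mathcal R$ by at most $CT^{-1/2}$. Hence
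$$E\big|x^\top\mathcal Rx-E_{\rm normal}T^{-1}\operatorname{tr}\mathcal R\big|\le CT^{-1/2}.$$
Averaging over coordinate vectors gives the same bound for $T^{-1}\operatorname{tr}\mathcal R$.

Let $\chi$ be smooth, equal to one on $[0,M^2]$ and supported in $(-1,M^2+1)$. Apply the Helffer–Sjöstrand formula to the functions $\lambda\mapsto\chi(\lambda)/(z'-\lambda)$ with $|z'|=R$. Their almost analytic extensions can be chosen with $\bar\partial$-derivative $O(|\operatorname{Im}z|^n)$ for any fixed $n$, uniformly in $z'$. This absorbs the power in $C$ and gives the uniform bounds on the circle. Finally, $\tilde X-Z$ has bounded rank, so $\hat{\underline G}\approx T^{-1}\operatorname{tr}\mathcal R$. ∎

Now write $Z=\tilde e+\iota\bar e^\top$. Put $\mathcal R_0=(z-\tilde e^\top\tilde e)^{-1}$ and $v=\tilde F^\top\tilde e\mathcal R_0\bar e$. The Schur complement in the direction $\iota$ gives
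$$\iota^\top\mathcal R\iota=\frac1{z(1-\bar e^\top\mathcal R_0\bar e)},\qquad\tilde F^\top\mathcal R\iota=(\iota^\top\mathcal R\iota)\,v,$$
$$\tilde F^\top\mathcal R\tilde F=\tilde F^\top(z-\tilde e\tilde e^\top)^{-1}\tilde F+(\iota^\top\mathcal R\iota)\,vv^\top.$$
Since $\tilde F^\top\iota=0$, Lemma A.1 yields
$$\bar e^\top\mathcal R_0\bar e\approx\hat h,\qquad v\approx0,\qquad\tilde F^\top(z-\tilde e\tilde e^\top)^{-1}\tilde F\approx\hat{\underline G}\operatorname{diag}(s_k).$$

For a fixed matrix $A$ and vector $a$, the quantities $\Lambda^\top A\Lambda-N^{-1}\operatorname{tr}(A)I$ and $\Lambda^\top a$ have $L^2$ norms $O(\|A\|N^{-1/2})$ and $O(\|a\|N^{-1/2})$. Apply this to each term of the Neumann series of $\mathcal R_0$. It gives
$$\Lambda^\top\mathcal R_0\Lambda\approx\hat GI,\qquad\Lambda^\top\mathcal R_0\bar e\approx0,\qquad\tilde F^\top\tilde e\mathcal R_0\Lambda\approx0.$$

Define
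$$\mathcal L(B)=\begin{pmatrix}I&-B\\-B^\top&z\end{pmatrix},\qquad W=\begin{pmatrix}\tilde F&0&0\\0&\Lambda&\bar e\end{pmatrix},\qquad\mathsf E=\begin{pmatrix}0&I_K&0\\I_K&0&0\\0&0&0\end{pmatrix}.$$
The inverse of $\mathcal L(B)$ has diagonal blocks $z(z-BB^\top)^{-1}$ and $(z-B^\top B)^{-1}$, and upper right block $B(z-B^\top B)^{-1}$. The estimates above say that
$$A_0:=W^\top\mathcal L(\tilde e)^{-1}W\approx\operatorname{diag}\big(z\hat{\underline G}\operatorname{diag}(s_k),\ \hat GI_K,\ \hat h\big).$$
Because $\mathcal L(\tilde X)=\mathcal L(\tilde e)-W\mathsf EW^\top$, we have $W^\top\mathcal L(\tilde X)^{-1}W=(I-A_0\mathsf E)^{-1}A_0$. Up to $\approx$, this matrix is block diagonal. The entry for $\bar e$ is $\hat h$, and the block for $(f_k,\Lambda_k)$ is
$$\frac1{1-s_k\hat D}\begin{pmatrix}zs_k\hat{\underline G}&s_k\hat D\\s_k\hat D&\hat G\end{pmatrix}.\tag{4}$$
Substituting $\bar X=\Lambda\bar F+\bar e$ proves (1) and (2). ∎

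### A.2 Limiting measures

Consider the spectral measures of $\Lambda_k$, $\bar e$ and $\bar X$ under $S$, and of $f_k$ under $\tilde X\tilde X^\top$. Their supports are bounded and, by A.1, their moments converge. They therefore converge weakly to measures $\alpha_k,\nu_0,\nu,\beta_k$, whose Cauchy transforms are, in this order,
$$\frac G{1-s_kD},\qquad h,\qquad m,\qquad\frac{s_k\underline G}{1-s_kD}.$$
These formulas extend off $[0,M^2]$ by analytic continuation, and $\nu=\nu_0+\sum_{k\le J}\mu_k^2\alpha_k$.

Write $u(g)=\tilde Xg(S)\bar X$. For a polynomial $p$, the number $f_k^\top u(p)$ converges by (2). By Cauchy–Schwarz, the limit is at most $\sqrt{s_k}\,\|p\|_{\mathcal F}$ in absolute value. Polynomials are dense in $\mathcal F$, so the Riesz theorem gives a unique $g_k$ satisfying (3). Weak convergence and polynomial approximation then give
$$u(g)^\top u(g')\to\langle g,g'\rangle,\qquad f_k^\top u(g)\to\langle g_k,g\rangle\tag{5}$$
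for all bounded, $\nu$-almost everywhere continuous $g,g'$ on $[0,M^2]$.

The next lemma says that the part of $f_k$ missed by filtered means is spread over the bulk eigenvectors.

**Lemma A.2.** *On $(0,\infty)$ we have $\underline\varrho\ll\nu$. For $k\le J$, the positive part of the signed measure $\omega_k=\beta_k-xg_k^2\,\nu$ is absolutely continuous with respect to $\underline\varrho$.*

*Proof.* Put $a=zG$ and $r=s_k\underline G$, so that $ar=s_kD$. Up to real additive constants, the measures $\beta_k$, $x\alpha_k$ and $xg_k\nu/\mu_k$ have transforms $r/(1-ar)$, $a/(1-ar)$ and $ar/(1-ar)$. Direct calculation gives
$$|1-ar|^2\operatorname{Im}\frac r{1-ar}=\operatorname{Im}r+|r|^2\operatorname{Im}a,$$
the same identity with $a$ and $r$ exchanged, and
$$\operatorname{Im}\frac r{1-ar}-2\operatorname{Re}(r)\operatorname{Im}\frac{ar}{1-ar}+|r|^2\operatorname{Im}\frac a{1-ar}=\operatorname{Im}r .$$
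Also $|z\underline G|^2\operatorname{Im}h=\operatorname{Im}(z\underline G)$.

The functions $a$ and $r$ are continuous up to $(0,\infty)$. Stieltjes inversion therefore turns these into identities between measures on $(0,\infty)$:
$$|1-s_kD|^2\beta_k=s_k\underline\varrho+|r|^2x\varrho,\qquad|1-s_kD|^2x\alpha_k=x\varrho+|a|^2s_k\underline\varrho,\qquad|x\underline G|^2\nu_0=x\underline\varrho,\tag{6}$$
$$\beta_k-2\operatorname{Re}(r)\,xg_k\nu/\mu_k+|r|^2x\alpha_k=s_k\underline\varrho.\tag{7}$$
The last identity in (6) proves the first claim.

Let $A\subset(0,\infty)$ be $\underline\varrho$-null, and let $E_k=\{x>0:s_kD(x)=1\}$. By (6), $\beta_k(A\setminus E_k)=0$. On $E_k$ we have $\underline G\ne0$, and $s_lD\ne1$ for every other priced factor $l$. So (6) implies $\nu=\mu_k^2\alpha_k$ on $A\cap E_k$. On that set, (7) gives
$$\beta_k=\big(2\operatorname{Re}(r)g_k/\mu_k-|r|^2/\mu_k^2\big)\,x\nu\le xg_k^2\,\nu .$$
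Thus $\omega_k(A)\le0$. Finally, $D<0$ on the negative axis, so
$$\beta_k\{0\}=\lim_{z\uparrow0}\frac{zs_k\underline G}{1-s_kD}\le s_k\underline\varrho\{0\}.\qquad∎$$

### A.3 Proof of Theorem 2

The idea is to rotate the unknown factors and loadings among singular vectors of the data that have nearly equal singular values. Such rotations barely change the likelihood on the exponential scale, yet they scramble everything except the filtered means.

**Lemma A.3.** *Under Assumptions 1 and 2(b), let $\varphi$ be the density of $Z$. For every $\varepsilon>0$ there is a $\delta>0$, independent of $N$ and $T$, with the following property. Suppose $Y$ and $Y'$ have the same singular values, $\|Y-Y'\|\le2\delta$, $\operatorname{rank}\Xi\le K$ and $\|Y\|,\|\Xi\|\le M$. Then*
$$|\log\varphi(Y-\Xi)-\log\varphi(Y'-\Xi)|\le\varepsilon T .$$

*Proof.* Let $\lambda$ and $\lambda'$ list in decreasing order the eigenvalues of $(Y-\Xi)^\top(Y-\Xi)$ and $(Y'-\Xi)^\top(Y'-\Xi)$. On $[0,4M^2]$ define
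$$n(t)=\#\{i:\lambda_i>t\}-\#\{i:\lambda_i'>t\}.$$
Interlacing of singular values gives $|n|\le2K$.

Expand $\sum_i\lambda_i^j$ and $\sum_i\lambda_i'^j$ as sums of traces of products. The terms without $\Xi$ agree. Every other product has rank at most $K$, so its trace changes by at most a dimension-free multiple of $\delta$. Hence
$$\Big|\int jt^{j-1}n(t)\,dt\Big|\le C_j\delta,\qquad j\ge1.$$

The indicators of the intervals $[t,4M^2]$ form a compact set in $L^1$. Finitely many polynomials therefore approximate all of them to any given accuracy. For small $\delta$ we obtain, uniformly in $t\ge0$,
$$\Big|\sum_i(\lambda_i-t)_+-\sum_i(\lambda_i'-t)_+\Big|\le\varepsilon/C_0,$$
because the left side is the absolute value of the integral of $n$ above $t$. Since $\sum_{i\le j}\lambda_i=\min_{t\ge0}\{jt+\sum_i(\lambda_i-t)_+\}$, all partial sums of $\lambda-\lambda'$ are at most $\varepsilon/C_0$ in absolute value.

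Up to a constant, $\log\varphi$ equals
$$\Phi(\lambda)=\log E\exp\Big(-\frac T2\sum_i\lambda_i(\Sigma^{-1})_{ii}\Big).$$
This function is symmetric and convex, with partial derivatives in $[-C_0T/2,0]$. At a decreasing vector its partial derivatives are therefore decreasing in $i$. Summation by parts along the segment from $\lambda$ to $\lambda'$ gives $|\Phi(\lambda)-\Phi(\lambda')|\le\varepsilon T$. ∎

**Proposition A.4.** *Under the conditions of Theorem 2, for $k\le J$ and every polynomial $p$,*
$$\|\Pi(f_k-u(p))\|\le\|g_k-p\|_{\mathcal F}+o_p(1).$$

*Proof.* In case (a), replace $X$ by $O_1XO_2$ with independent uniform rotations. The left side is unchanged and the new panel satisfies (b). So assume (b), and fix $\eta>0$.

*Step 1: Partition.* By Lemma A.2 there is an $L$ such that $\underline\varrho(A)\le s_k/L$ implies $\omega_k(A)\le\eta^2$. Take $\delta$ from Lemma A.3 with $\varepsilon=\eta^2/(16L)$.

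Partition $[0,M^2]$ into intervals $I_0\ni0,I_1,\dots,I_n$, on each of which $\sqrt x$ varies by at most $\delta$. Choose interior endpoints that are not atoms of $\nu+\beta_k$.

Let $\psi=\sqrt x\,g_k$, with $\psi(0)=0$. Let $\bar\psi$ equal the $\nu$-average $\psi_j$ of $\psi$ on $I_j$, except that $\psi_j=0$ if $j=0$ or $\nu(I_j)=0$. Take the partition fine enough that $\|\psi-\bar\psi\|_{L^2(\nu)}\le\eta$. Then $g=\bar\psi/\sqrt x$, set to zero on $I_0$, satisfies $\|g-g_k\|_{\mathcal F}\le\eta$.

*Step 2: The remainder.* For $j\ge1$, let $U_j,V_j$ contain the left and right singular vectors of $\tilde X$ with squared singular value in $I_j$, and let $y_j=V_j^\top\bar X$. Let $U_0$ complete $\iota,U_1,\dots,U_n$ to an orthonormal basis of $\mathbb R^T$, and set $y_0=0$. Then $u(g)=\sum_j\psi_jU_jy_j$. By (5),
$$\|U_j^\top(f_k-u(g))\|^2\to b_j:=\beta_k(I_j)-\psi_j^2\nu(I_j)=\omega_k(I_j)+\int_{I_j}(\psi-\bar\psi)^2d\nu .$$

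Call $j$ *good* if $b_j<L\underline\varrho(I_j)$. Since $\sum_jb_j\le s_k$, the other intervals have total $\underline\varrho$-mass at most $s_k/L$. Their $b_j$ therefore sum to at most $2\eta^2$.

For good $j$, let $\zeta_j$ be the projection of $f_k$ onto $\{U_jv:v\perp y_j\}$, and let $d_j$ be the dimension of this space. Then $d_j/T\to\underline\varrho(I_j)>0$. For good $j\ge1$, Lemma A.2 gives $\|y_j\|^2\to\nu(I_j)>0$, and (5) gives $y_j^\top U_j^\top(f_k-u(g))\to0$. Consequently
$$\Big\|f_k-u(g)-\sum_{j\text{ good}}\zeta_j\Big\|\le\sqrt2\,\eta+o_p(1).\tag{8}$$

Put $Y=X/\sqrt T$ and $\Xi=F\Lambda^\top/\sqrt T$. With probability tending to one,
$$\|Y\|\le M,\qquad\|\Xi\|\le M,\qquad\|\zeta_j\|^2\le Ld_j/T\ \text{ for all good }j.\tag{9}$$
Let $\mathcal E$ be the set of $(Y,F,\Lambda)$ for which (9) holds and $\|\Pi\sum_{j\text{ good}}\zeta_j\|>\eta$. It remains to show that $\Pr(\mathcal E)\to0$.

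*Step 3: Rotation.* Fix $Y$ with $\|Y\|\le M$. Draw $Q_0,\dots,Q_n$ independently, with $Q_j$ uniform among the orthogonal matrices that fix $y_j$. Set
$$O_1=\iota\iota^\top+\sum_{j\ge0}U_jQ_jU_j^\top,\qquad O_2=I+\sum_{j\ge1}V_j(Q_j-I)V_j^\top .$$
For any points $x_j\in I_j$, the matrix $Y$ is within $\delta$ of $\iota\bar X^\top+\sum_{j\ge1}\sqrt{x_j}\,U_jV_j^\top$. The map $A\mapsto O_1^\top AO_2$ fixes the latter matrix, so $\|O_1^\top YO_2-Y\|\le2\delta$. The density $\varphi$ is invariant under rotations on both sides. For $\|\Xi\|\le M$, Lemma A.3 thus gives
$$\varphi(Y-O_1\Xi O_2^\top)=\varphi(O_1^\top YO_2-\Xi)\le e^{\varepsilon T}\varphi(Y-\Xi).\tag{10}$$

Replace $(F,\Lambda)$ by $(O_1F,O_2\Lambda)$ while keeping $Y$ fixed. This preserves $\Pi$ and (9), and it makes the $\zeta_j$ independent and uniform on their spheres.

A uniform unit vector $\zeta\in\mathbb R^{d_j}$ satisfies $Ee^{v^\top\zeta}\le e^{\|v\|^2/(2d_j)}$. Under (9), the inner product of $\sum_{j\text{ good}}O_1\zeta_j$ with a fixed unit vector is therefore sub-Gaussian with variance parameter $L/T$. The unit sphere in the range of $\Pi$ has a $\frac12$-net of at most $5^\ell$ points. Hence, for every $(F,\Lambda)$,
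$$\Pr\nolimits_Q\big((Y,O_1F,O_2\Lambda)\in\mathcal E\big)\le5^\ell e^{-\eta^2T/(8L)}.\tag{11}$$

For each fixed $Y$ and $Q$, the rotation preserves the law $\pi$ of $(F,\Lambda)$. By (10) and (11),
$$\begin{aligned}\Pr(\mathcal E)&=\int_{\|Y\|\le M}E_Q\int\mathbf 1_{\mathcal E}(Y,O_1F,O_2\Lambda)\,\varphi(Y-O_1\Xi O_2^\top)\,d\pi\,dY\\&\le5^\ell e^{-\eta^2T/(16L)}\to0 .\end{aligned}$$
Together with (5) and (8), this gives $\|\Pi(f_k-u(p))\|\le\|g_k-p\|_{\mathcal F}+4\eta+o_p(1)$. Since $\eta$ is arbitrary, the proposition follows. ∎

To prove Theorem 2, choose polynomials $p_k$ within $\eta$ of $g_k$, and let $U=(u(p_1),\dots,u(p_J))$. By the proposition, $f^\top\Pi f=U^\top\Pi U+O(\eta)+o_p(1)$. By (5),
$$U^\top\Pi U\preceq U^\top U=P^*+O(\eta)+o_p(1).$$
Let $\eta\to0$. ∎

### A.4 Proof of Theorem 1

*Part 1.* Let $a_j=\sum_{k\le J}\mu_k^2s_k^j$. The function
$$\frac{\hat m-\hat h}{\hat G}-\sum_{k\le J}\frac{\mu_k^2}{1-s_k\hat D}$$
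is analytic on $|z|\ge R$, including infinity, and has the expansion $\sum_j(\hat a_j-a_j)\hat D^j$. By (1) and Cauchy's formula, each of its Laurent coefficients is $O_p(T^{-1/2})$. These coefficients determine the $\hat a_j-a_j$ through a unit triangular system with $O_p(1)$ entries. So $\hat a_j=a_j+O_p(T^{-1/2})$ for every fixed $j$.

The $a_j$ are the moments of a positive measure with exactly $J$ atoms. Hence $\det(a_{i+j})_{0\le i,j\le n}$ is positive for $n<J$ and zero for $n=J$. This proves that $\hat J$ is consistent.

The map from $(s_k,\mu_k^2)_{k\le J}$ to $(a_0,\dots,a_{2J-1})$ is injective. Its Jacobian is a confluent Vandermonde matrix with nonzero column scalings, so it is invertible. The inverse function theorem gives the rates.

*Part 2.* Let $V=\tilde X\mathcal K$ and $\Pi_\tau=V(V^\top V+\tau I)^{-1}V^\top$. By (2), part 1 and Cauchy's formula,
$$|\hat B_{jk}-(V^\top f_k)_j|\le R^{j+1}O_p(T^{-1/2})$$
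uniformly in $j$. For $k>J$ the same bound holds for $|(V^\top f_k)_j|$. Now $\|V(V^\top V+\tau I)^{-1}\|\le\tau^{-1/2}$, and $R^d$ grows like a power of $\log T$. Therefore
$$\hat f=\Pi_\tau f+o_p(1),\qquad\Pi_\tau f_k=o_p(1)\quad(k>J).$$
It remains to show that $f^\top\Pi_\tau f$ and $f^\top\Pi_\tau^2f$ tend to $P^*$.

Suppose first that $\epsilon$ is normal. Fix a polynomial $p$ and put $\Delta=\Pi_\tau f_k-u(p)$. For large $T$, the coefficients of $p$ are a candidate in the ridge regression of $f_k$ on $V$. Since $\tau\to0$,
$$\|f_k-\Pi_\tau f_k\|^2\le\|f_k-u(p)\|^2+o(1).$$
Equivalently, $\|\Delta\|^2\le2\Delta^\top(f_k-u(p))+o(1)$.

The vector $\Delta$ lies in the span of $V$, which is equivariant and has dimension at most $d=o(T)$. Proposition A.4 gives $\|\Delta\|\le2\|g_k-p\|_{\mathcal F}+o_p(1)$. Letting $p\to g_k$ and using (5) proves both limits.

For general $\epsilon$, construct a second panel with the same $F,\Lambda,\Sigma$ and normal shocks. The entries of $V^\top V$ and $V^\top f$ are Laurent coefficients of the left sides of (1) and (2). By Lemmas 1 and A.1, they differ between the two panels by at most $R^{2d}O_p(T^{-1/2})$.

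The matrices $f^\top\Pi_\tau f$ and $f^\top\Pi_\tau^2f$ are products of $V^\top f$, its transpose, $V^\top V$ and $(V^\top V+\tau I)^{-1}$. All of these have norms bounded by powers of $\log T$. The two panels therefore give the same limits.

*Part 3.* If $\sum_kv_kg_k=0$, then (3) gives
$$\sum_{k\le J}\frac{v_k\mu_ks_kD}{1-s_kD}\equiv0.$$
The function $D$ is nonconstant and the $s_k$ are distinct and positive. So $v_k\mu_k=0$ for all $k$, and $v=0$. ∎

### A.5 Proof of Theorem 3

Let $t=1+\gamma$. For a polynomial $p$ we have $\bar X^\top p(S)\bar X\to\int p\,d\nu$. Induction on the degree gives
$$p(S_\gamma)\bar X=(p(A_\gamma)1)(S)\bar X+o_p(1).\tag{12}$$
The map $p\mapsto p(A_\gamma)1$ preserves degrees and leading coefficients, so it is a bijection of the polynomials. Thus the constant function $1$ is cyclic for $A_\gamma$. The eigenvalues of $A_\gamma$ are therefore simple, and they are the atoms of the spectral measure $\nu_\gamma$ of $1$. This measure has Cauchy transform $m/(1-tm)$.

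*Rank.* On $(b,\infty)$, the functions $G,h,D$ are real analytic, and $D$ decreases strictly to zero. So $m$ has exactly $q$ poles there and decreases strictly on each of the $q+1$ remaining intervals.

If $t=0$, the mass of $\nu_\gamma$ in $[b,\infty)$ sits at these poles and possibly at $b$. If $t>0$, its mass in $(b,\infty)$ sits at the solutions of $tm=1$, with at most one in each interval. An atom at $b$ requires $tm(b+)=1$, which excludes a solution in the first interval.

In both cases, $\nu_\gamma$ restricted to $[b,\infty)$ consists of at most $q+1$ atoms $\vartheta_i$. This proves the rank bound. The eigenfunctions are proportional to $(\vartheta_i-x)^{-1}$ if $t>0$, and to $\mathbf 1_{\{\vartheta_i\}}$ if $t=0$. They are linearly independent in $\mathcal F$; for $t>0$ this uses the first claim of Lemma A.2.

*Explained covariance.* Let $\eta_T\to0$ sufficiently slowly. Let $v_i$ be the projection of $\bar X$ onto the eigenvectors of $S_\gamma$ with eigenvalue within $\eta_T$ of $\vartheta_i$. Let $\phi_i\ne0$ be the projection of $1$ onto the corresponding eigenspace of $A_\gamma$. By (12) and polynomial approximation,
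$$\|v_i-p(S)\bar X\|\to\|\phi_i-p\|_{L^2(\nu)}\quad\text{for every polynomial }p.\tag{13}$$
By (5), the covariance of $f$ explained by the vectors $\tilde Xv_i$ tends to $P_\gamma$.

Let $\mathcal V$ be spanned by the RP-PCA eigenvectors and the $v_i$. Let $\mathcal V_0$ be the orthogonal complement of the $v_i$ in $\mathcal V$. The eigenvalue distribution of $S_\gamma$ tends to $\varrho$. With probability tending to one, $\mathcal V$ therefore lies in the spectral subspace of $S_\gamma$ for $[b-\eta_T,\infty)$.

The projection of $p(S_\gamma)\bar X$ onto that subspace is $\sum_ip(\vartheta_i)v_i+o_p(1)$. By (12), $v^\top p(S)\bar X=o_p(1)$ for each polynomial $p$, uniformly over unit vectors $v\in\mathcal V_0$. In particular,
$$\|\tilde Xv\|^2=v^\top S_\gamma v-t(v^\top\bar X)^2\ge b-o_p(1),\qquad(\tilde Xv)^\top u(p)=o_p(1).$$

So $\tilde X\mathcal V_0$ is asymptotically orthogonal to every $u(p)$, and by (13) to every $\tilde Xv_i$. This space is equivariant and has bounded dimension. Proposition A.4 shows that it is also asymptotically orthogonal to $f$. The covariance explained by $\tilde X\mathcal V$ thus tends to $P_\gamma$. Since $\tilde X\mathcal V$ contains the demeaned RP-PCA factors, the theorem follows. ∎

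### A.6 Proof of the Corollary

For $\Sigma=I$, the Marchenko–Pastur equation gives
$$z=1+c+cD+\frac1D,\qquad zm=(1+D)\Big(c+\sum_k\frac{\mu_k^2}{1-s_kD}\Big).$$
The roots $\theta_j$ strictly interlace the $z_k$ and exceed $\min_kz_k\ge b$. They therefore lie outside the support of $\nu$. With $D_j=D(\theta_j)$,
$$\theta_j-z_k=(1-s_kD_j)(1-cD_j/s_k)/D_j,\tag{14}$$
and
$$\int\frac{x\,d\nu}{(z-x)(\theta_j-x)}=\frac{zm(z)-\theta_jm(\theta_j)}{\theta_j-z}=\frac{DD_j}{1-cDD_j}\Big[c+\sum_k\frac{\mu_k^2(1+s_k)}{(1-s_kD)(1-s_kD_j)}\Big].$$

By (14), the bracket equals $c(1-\sum_kw_{jk})=0$ at $D=1/(cD_j)$, so this pole cancels. Partial fractions in $D$ reduce the right side to $\sum_kw_{jk}\kappa_k/\mu_k$. By uniqueness in (3),
$$(\theta_j-x)^{-1}=\sum_kw_{jk}\,g_k/\mu_k\quad\text{in }\mathcal F.$$
The matrix $w$ is a Cauchy matrix with rescaled columns, so it is invertible. This identifies the span. Taking inner products with the optimal filters gives the formula for $P^*$.

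Now $P_\gamma=P^*$ exactly when every $(\theta_j-x)^{-1}$ lies in $\mathcal F_\gamma$. By the form of the eigenfunctions in A.5, this means $(1+\gamma)m(\theta_j)=1$ for all $j$. From (14),
$$\frac{\mu_k^2}{1-s_kD_j}=w_{jk}\frac{s_k/D_j-c}{1+s_k},\qquad\text{and hence}\qquad m(\theta_j)=\sum_kw_{jk}\frac{s_k}{1+s_k}.$$
Since $w$ is invertible and its rows sum to one, the condition is $(1+\gamma)s_k/(1+s_k)=1$ for every $k\le J$. That is, $\gamma=1/s_k$ for every $k\le J$. The $s_k$ are distinct, so this holds exactly when $J=1$ and $\gamma=1/s_1$. ∎
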